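\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}

\title{\bf Spurious Limits of Policy Iteration for Stochastic LQ Control of Discrete-Time Systems with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
This paper studies policy iteration, with finite evaluation windows and exact expectations, for the stochastic linear quadratic problem with $n$ states, $m$ inputs and one Gaussian multiplicative noise. From a mean-square stabilizing gain, the iteration is known to reach the optimum. We ask where it can end if the gain is only known to drive the trajectories to zero. For each $p\in(0,2)$, we show that there is an open set of mean-square stabilizable problems with positive definite weights on which the iteration has at least $\max\{2^n,2^{cn\min(n,m)}\}$ locally attracting fixed gains. Here $c>0$ is a very small absolute constant. All these gains are exponentially stabilizing in the $p$th moment and almost surely, but at most one is optimal. No problem has more than $2^{n\min(m,2n)}$ fixed gains. Hence the order of the exponent is sharp, and for a single input the maximum is exactly $2^n$. The proof also yields spectrahedra of size $s$ with $2^{\Omega(s^2)}$ vertices.

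\section{Introduction}

Policy iteration is a basic method of reinforcement learning (RL), and linear quadratic (LQ) control is the setting in which it is best understood. Kleinman \cite{kleinman} and Hewer \cite{hewer} proved its convergence from a stabilizing gain for deterministic systems. Damm and Hinrichsen \cite{damm} treated the Riccati equations that arise under multiplicative noise. N.~Li et al.\ \cite{nli} evaluated each policy of a continuous-time stochastic system from trajectories on a short interval. H.~Li, L.~Q.~Li, X.~Li and Zhang \cite{source} developed a discrete-time algorithm of this kind and proved that it converges to the optimal gain from every mean-square stabilizer. More recently, Cao et al.\ \cite{cao} and Wu and Zhu \cite{wu} proposed procedures that supply an initial stabilizer.

Two features of \cite{source} suggest a further question. First, its evaluation equation involves only a finite window, so it makes sense whether or not the gain is a stabilizer. Second, its experiments display the stability of the initial and final gains by plotting trajectories that tend to zero. Under multiplicative noise, such convergence is weaker than mean-square stability \cite{kozin}. Can the algorithm converge to a wrong gain while every gain it visits drives the state to zero? If so, how many such limits can there be?

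The fixed points of the algorithm correspond to real solutions of the stochastic algebraic Riccati equation (SARE). Without noise, the solution set is described by the theory of Willems \cite{willems}; see also \cite{lr}. There are at most $2^n$ nondegenerate symmetric solutions, and at most one of them drives all trajectories to zero. With noise, the literature concentrates on the maximal and the mean-square stabilizing solutions \cite{damm,dms}. Guo and Liang \cite{guo} found a symplectic structure behind the SARE and used it to compute the stabilizing solution. For the related problem of generic semidefinite programming, Nie et al.\ \cite{nrs} counted complex critical points. Complex counts, however, bound the number of real solutions only from above. We know of no earlier SARE with more than exponentially many isolated real solutions, and of no study of how many solutions can be stabilizing in a sense weaker than mean square.

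Our contributions, for $n$ states, $m$ inputs, one Gaussian noise and exact policy evaluation, are the following.

(1) For each $p\in(0,2)$, there is an open set of problems satisfying the assumptions of \cite{source} on which the algorithm has at least $\max\{2^n,2^{cn\min(n,m)}\}$ fixed gains, whatever the window length. Each of them attracts a neighborhood quadratically and is stabilizing in the $p$th moment. At $p=2$ only the optimal gain remains. Our constant is $c=2^{-64}$, so the second bound is a statement about the order of growth.

(2) No problem has more than $2^{n\min(m,2n)}$ fixed gains. This follows readily from a classical degree formula. Together with (1), it shows that the largest possible number is $2^{\Theta(n\min(n,m))}$, and exactly $2^n$ when $m=1$.

(3) The solutions in (1) are vertices of the feasible set of the linear matrix inequality associated with the problem. Fawzi and Safey El Din \cite{fawzi} proved that a convex body with a semidefinite description of size $s$ has $2^{O(s^2)}$ vertices, and left open whether this order is attained. The standard example, the elliptope, has $2^{s-1}$ vertices \cite{lp}. We show that the order is attained.

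Section 2 states the problem. Section 3 characterizes the fixed gains and proves the upper bound. Section 4 finds a bilinear matrix system with many real solutions, and Section 5 turns it into an LQ problem. Section 6 gives two explicit examples, and Section 7 concludes.

Notation: $M'$ is the transpose, $\|M\|$ the spectral norm and $\otimes$ the Kronecker product. $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, with the semidefinite order. $E_{\alpha\beta}$ is a matrix unit, and $[M;N]$ is $M$ stacked above $N$. A Gaussian matrix has independent $N(0,1)$ entries. A zero of a smooth map between spaces of equal dimension is \emph{regular} if the derivative there is invertible. By the implicit function theorem, regular zeros persist under small smooth perturbations.

\section{Problem Statement}

Consider the system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+(Cx_t+Du_t)w_t,\qquad x_0=\xi,
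\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and independent $w_t\sim N(0,1)$. Any other positive variance can be absorbed into $C$ and $D$. The cost is
\[
J(\xi;u)=\E\sum_{t=0}^\infty\begin{bmatrix}x_t\\u_t\end{bmatrix}'H\begin{bmatrix}x_t\\u_t\end{bmatrix},
\qquad H=\begin{bmatrix}Q&S'\\S&R\end{bmatrix}\in\mathbb S^{n+m}.
\]
We call $(A,B,C,D,H)$ the data of the problem. Under a feedback $u_t=Kx_t$, write $x_t=\Phi_t\xi$, and put
\[
Q_K=[I;K]'H[I;K],\qquad
\T_K(X)=(A+BK)'X(A+BK)+(C+DK)'X(C+DK).
\]
Then $\E[x_t'Xx_t]=\xi'\T_K^t(X)\xi$ for $X\in\mathbb S^n$.

\begin{definition}
Let $p>0$. A gain $K$ is \emph{$p$-stabilizing} if $\E\|\Phi_T\|^p<1$ for some $T\ge1$. A $2$-stabilizing gain is called a \emph{stabilizer}.
\end{definition}

For a $p$-stabilizing gain, $\E\|\Phi_t\|^p$ decays geometrically, by independence and submultiplicativity. By the Borel--Cantelli lemma, the trajectories then tend to zero exponentially with probability one. The property is open in $K$ and the data, by dominated convergence. For $p=2$ it is the usual mean-square stability.

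The standing hypotheses of \cite{source} are equivalent to the following two.

\begin{assumption}\label{a1}
System \eqref{sys} has a stabilizer.
\end{assumption}

\begin{assumption}\label{a2}
$H>0$.
\end{assumption}

For an integer $l\ge0$, the algorithm of \cite{source} is the following.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm 1} \emph{Policy iteration on the window $[0,l+1]$} \cite{source}\\
\midrule
1: Choose a gain $K$.\\
2: \textbf{Evaluation.} With $u_t=Kx_t$, find $P\in\mathbb S^n$ such that, for all $\xi$,\\
\qquad $\xi'P\xi-\E[x_{l+1}'Px_{l+1}]=\E\sum_{t=0}^{l}x_t'Q_Kx_t$.\\
3: \textbf{Improvement.} Put $K^+=-(R+B'PB+D'PD)^{-1}(S+B'PA+D'PC)$.\\
4: Replace $K$ by $K^+$ and repeat from line 2 until successive $P$ are close.\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[{\cite[Lemma 1, Theorems 1 and 2]{source}}]\label{known}
A gain $K$ is a stabilizer if and only if $\T_K(P)<P$ for some $P>0$. Under Assumptions \ref{a1} and \ref{a2}, Algorithm 1 converges from every stabilizer to the optimal gain, which is a stabilizer.
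\end{lemma}

For an arbitrary gain, the evaluation equation reads $(I-\T_K^{l+1})P=\sum_{t=0}^l\T_K^t(Q_K)$. It has a unique solution exactly when $I-\T_K^{l+1}$ is invertible. In that case the factor $I-\T_K$ is invertible too, and the solution is
\begin{equation}\label{PK}
P_K=(I-\T_K)^{-1}Q_K .
\end{equation}

\begin{definition}
A gain $K$ is a \emph{fixed gain} of Algorithm 1 if the evaluation equation has a unique solution, the inverse in the improvement step exists, and $K^+=K$.
\end{definition}

\begin{problem}\label{prob}
Under Assumptions \ref{a1} and \ref{a2}, how many fixed gains can Algorithm 1 have, and how many of them can be $p$-stabilizing for a given $p<2$?
\end{problem}

\section{Fixed Gains of Policy Iteration}

We shall need the Riccati equation with several channels. Given $F_j=[A_j\ B_j]$, $j=0,\dots,r$, and a weight $H$, define
\begin{equation}\label{G}
G(P)=H+\sum_{j=0}^rF_j'PF_j-\diag(P,0)=\begin{bmatrix}G_{xx}&G_{ux}'\\G_{ux}&\Delta(P)\end{bmatrix}.
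\end{equation}
Where $\Delta(P)$ is invertible, put
\[
K(P)=-\Delta(P)^{-1}G_{ux},\qquad \mathcal R(P)=G_{xx}-G_{ux}'\Delta(P)^{-1}G_{ux}.
\]
The SARE is $\mathcal R(P)=0$, and $\T_K(X)$ now means $\sum_j(A_j+B_jK)'X(A_j+B_jK)$. System \eqref{sys} is the case $r=1$, $F_0=[A\ B]$, $F_1=[C\ D]$. For every $K$, completing the square gives
\begin{equation}\label{square}
\begin{aligned}
{}[I;K]'G(P)[I;K]&=Q_K+\T_K(P)-P\\
&=\mathcal R(P)+(K-K(P))'\Delta(P)(K-K(P)).
\end{aligned}
\end{equation}
If $K=K(P_0)$, the last term is of second order in $P-P_0$. Hence the derivative of $\mathcal R$ at $P_0$ is $\T_{K(P_0)}-I$.

\begin{lemma}\label{fixed}
The map $P\mapsto K(P)$ is a bijection from the real solutions of the SARE for which $I-\T_{K(P)}^{l+1}$ is invertible onto the fixed gains. These solutions are regular. Every fixed gain $K$ has a neighborhood from which Algorithm 1 converges to $K$ quadratically. If $K$ is $p$-stabilizing, the neighborhood can be chosen so that all iterates are $p$-stabilizing.
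\end{lemma}

\begin{proof}
If $K$ is fixed, then $K=K(P_K)$, and \eqref{PK} and \eqref{square} give $\mathcal R(P_K)=0$. Conversely, let $P$ be a solution as in the statement and $K=K(P)$. Then \eqref{square} gives $P=P_K$, so $K$ is fixed and determines $P$. The solution is regular because $I-\T_K$ is invertible.

The algorithm is defined at all $\tilde K$ near $K$, and \eqref{square} yields
\[
P_{\tilde K}-P=(I-\T_{\tilde K})^{-1}\big((\tilde K-K)'\Delta(P)(\tilde K-K)\big).
\]
Since $K(\cdot)$ is smooth near $P$, we get $\|\tilde K^+-K\|=O(\|\tilde K-K\|^2)$. Thus every sufficiently small ball about $K$ is invariant and is attracted to $K$. The last claim follows because being $p$-stabilizing is an open property.
\end{proof}

\begin{remark}\label{wrong}
Under Assumptions \ref{a1} and \ref{a2}, Lemma \ref{known} shows that a fixed gain other than the optimal one is not a stabilizer. The initial states with $\sum_t\E|x_t|^2<\infty$ then form a proper subspace. Since $Q_K>0$, such a gain has infinite expected cost from almost every initial state.
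\end{remark}

\begin{theorem}\label{upper}
For any data and any $l$, Algorithm 1 has at most $2^{n\min(m,2n)}$ fixed gains.
\end{theorem}

\begin{proof}
By Lemma \ref{fixed}, it suffices to bound the number of regular solutions. We may assume that one exists.

Step 1: The bound $2^{nm}$. The affine map $P\mapsto G(P)$ is injective, by the first equality in \eqref{square} applied to the gain of a regular solution. Where $\Delta(P)$ is invertible, $\mathcal R(P)=0$ is equivalent to $\operatorname{rank}G(P)\le m$. So each regular solution gives an isolated point in the intersection of a complex affine subspace with the variety of symmetric matrices of size $n+m$ and rank at most $m$. By B\'ezout's inequality \cite[Example 8.4.2]{fulton}, the number of such points is at most the degree of this variety. That degree is \cite{ht}
\[
\delta_m=\prod_{j=0}^{n-1}\binom{n+m+j}{n-j}\Big/\binom{2j+1}{j}.
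\]
We have $\delta_1=2^n$, the degree of the quadratic Veronese variety, and
\[
\frac{\delta_{m+1}}{\delta_m}=\prod_{j=0}^{n-1}\frac{m+n+j+1}{m+2j+1}\le\prod_{j=0}^{n-1}\frac{n+j+1}{2j+1}=2^n.
\]
Hence $\delta_m\le2^{nm}$.

Step 2: The case $m>2n$. After a change of input coordinates, the last $m-2n$ columns of $B$ and $D$ vanish. The last $m-2n$ rows and columns of $G(P)$ are then independent of $P$. Any finite set of regular solutions survives a small perturbation of $R$, so we may assume that the corresponding diagonal block is invertible. Eliminating this block by a Schur complement gives a matrix of the form \eqref{G} with $2n$ inputs and the same function $\mathcal R$. Step 1 applies to it.
\end{proof}

\section{A Bilinear System with Many Real Solutions}

From now on, $k=900$. For $a\ge1$ and given $W_{ji}\in\R^{a\times a}$, consider
\begin{equation}\label{bil}
XZ_j+\sum_{i=1}^kW_{ji}Z_i=0\quad(j=1,\dots,k),\qquad Z_1=I,
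\end{equation}
in the unknowns $X,Z_2,\dots,Z_k\in\R^{a\times a}$. We show that it can have $2^{a^2}$ real solutions, although the number of matrix products does not grow with $a$.

We average over random coefficients, as is customary in random real geometry \cite{eks,bl}. For $a=1$, formula \eqref{mean} below is the formula of Edelman, Kostlan and Shub \cite{eks} for real generalized eigenvalues. The complex solutions of \eqref{bil} are subrepresentations of a quiver representation, which were counted in \cite{dsw}; that count is not used here.

\begin{lemma}\label{det}
Let $N_j,\tilde N_j$, $j=1,\dots,k$, be independent Gaussian $a\times a$ matrices. Put $d=a^2$ and $\Theta=\det\sum_jN_j\otimes\tilde N_j$. Then $\E|\Theta|\ge(2a)^d$.
\end{lemma}

\begin{proof}
Let $\omega$ be a unit alternating tensor in $(\R^a\otimes\R^a)^{\otimes d}$, so that $\det M=\langle\omega,M^{\otimes d}\omega\rangle$ for every $d\times d$ matrix $M$. With $\Omega=\omega\otimes\omega$,
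\[
\Theta^2=\sum_{f:\{1,\dots,2d\}\to\{1,\dots,k\}}\Big\langle\Omega,\ \bigotimes_{t=1}^{2d}\big(N_{f(t)}\otimes\tilde N_{f(t)}\big)\,\Omega\Big\rangle .
\]
For a pairing $\pi$ of $\{1,\dots,2d\}$, let $e_\pi\in(\R^a)^{\otimes2d}$ be the sum of the basis tensors $e_{i_1}\otimes\dots\otimes e_{i_{2d}}$ whose indices agree on each pair. Wick's formula says that $\E\bigotimes_tN_{f(t)}=\sum_\pi e_\pi e_\pi'$, where the sum runs over the pairings on whose pairs $f$ is constant. The same holds for the $\tilde N_j$. Interleaving the two families of tensor factors, we obtain
\[
\E\Theta^2=\sum_{\pi,\tau}k^{\,\ell(\pi,\tau)}\langle\Omega,e_\pi\otimes e_\tau\rangle^2 ,
\]
where $\ell(\pi,\tau)$ is the number of connected components of the graph $\pi\cup\tau$.

All terms are nonnegative. Keep the $d!$ terms in which $\pi=\tau$ matches $\{1,\dots,d\}$ with $\{d+1,\dots,2d\}$. For these, $\ell=d$, and the inner product equals that of $\omega$ with a permuted copy of itself, which is $\pm1$. Therefore
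\[
\E\Theta^2\ge d!\,k^d\ge(kd/e)^d .
\]
A polynomial $g$ of degree at most $2d$ in Gaussian variables satisfies $\|g\|_{L^4}\le3^d\|g\|_{L^2}$, by hypercontractivity \cite[Chapter 5]{janson}. H\"older's inequality $\|g\|_{L^2}^3\le\|g\|_{L^1}\|g\|_{L^4}^2$ then gives $\|g\|_{L^1}\ge9^{-d}\|g\|_{L^2}$. Thus $\E|\Theta|\ge(a\sqrt{k/e}/9)^d$, and $\sqrt{900/e}>18$.
\end{proof}

\begin{lemma}\label{many}
For every $a\ge1$ there are real matrices $W_{ji}$ for which \eqref{bil} has at least $2^{a^2}$ regular real solutions.
\end{lemma}

\begin{proof}
Let $\mathrm{Gr}_j$ be the Grassmannian of $a$-dimensional subspaces of $\R^{ja}$. Give it the invariant metric in which the chart $\eta\mapsto\ran[I;\eta]$ is isometric at $\eta=0$. Let $\Gamma_1,\dots,\Gamma_k$ be independent Gaussian $2a\times ka$ matrices. On $\mathrm{Gr}_2\times\mathrm{Gr}_k$, which has dimension $kd$, consider the $kd$ equations
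\begin{equation}\label{sec}
\phi(U,V)=(U'\Gamma_jV)_{j=1}^k=0,
\end{equation}
where $U$ and $V$ are orthonormal bases of the two subspaces. Using other bases changes neither the zeros nor their regularity.

Step 1: From \eqref{sec} to \eqref{bil}. Write $\Gamma_j=[\Gamma_j^1;\Gamma_j^2]$ with blocks of $a$ rows. The triples $(\Gamma,\ran U,\ran V)$ satisfying \eqref{sec} form a vector bundle over $\mathrm{Gr}_2\times\mathrm{Gr}_k$. Its total space is a connected analytic manifold of the same dimension as the space of all $\Gamma$. By Sard's theorem, all zeros are almost surely regular.

The lower $a\times a$ block of $U$ and the matrix $\Gamma_1^1V$ are both invertible at some points of this manifold, as one sees by taking $U=[0;I]$. They are therefore invertible outside a null set, whose projection to the space of $\Gamma$ is null. So almost surely they are invertible at every zero, and $\Gamma^1=[\Gamma^1_1;\dots;\Gamma^1_k]$ is invertible as well. We may then use the bases $[X';I]$ and $(\Gamma^1)^{-1}[I;Z_2;\dots;Z_k]$. In these coordinates, \eqref{sec} is \eqref{bil} with $(W_{ji})=[\Gamma_1^2;\dots;\Gamma_k^2](\Gamma^1)^{-1}$.

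Step 2: The mean number of zeros. We use the Kac--Rice formula \cite[Theorem 6.2]{aw} in local orthonormal frames. For a smooth Gaussian field $\phi$ with nondegenerate values and almost surely regular zeros, it states that the mean number of zeros is the integral of $\E[\,|\det d\phi|\mid\phi=0]$ times the density of $\phi$ at $0$. Here the density is $(2\pi)^{-kd/2}$, and the integrand is constant by orthogonal invariance.

For a Gaussian $s\times t$ matrix $Y$ with $s\ge t$, $\det(Y'Y)$ has the law of a product of independent variables $\chi_i^2$, $s-t<i\le s$. Put
\[
\Pi_j=\prod_{i=(j-1)a+1}^{ja}\E\chi_i^a .
\]
If $\Gamma_0$ is a Gaussian $(j-1)a\times ja$ matrix, then $\Gamma_0V=0$ almost surely has exactly one zero in $\mathrm{Gr}_j$, and it is regular. The Kac--Rice formula for this equation reads
\begin{equation}\label{vol}
1=\operatorname{vol}(\mathrm{Gr}_j)\,(2\pi)^{-(j-1)d/2}\,\Pi_1\cdots\Pi_{j-1}.
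\end{equation}

We return to \eqref{sec}. In the charts $U=[I;\zeta']$ and $V=[I;\eta]$, the derivative at the origin is
\[
d\phi(\zeta,\eta)=(\zeta N_j+Y_j\eta)_{j=1}^k .
\]
Here $N_j$ is the lower left $a\times a$ block of $\Gamma_j$ and $Y_j$ is its upper right $a\times(k-1)a$ block. These blocks are independent of the value of $\phi$ at the origin. Let $Y=[Y_1;\dots;Y_k]$, and let $O=[O_1;\dots;O_k]\in\R^{ka\times a}$ be a uniformly chosen orthonormal basis of $(\ran Y)^\perp$. Splitting the target along $\ran Y$ and $\ran O$ makes $d\phi$ block triangular, so
\[
|\det d\phi|=\det(Y'Y)^{a/2}\,\Big|\det\sum_jN_j\otimes O_j\Big| .
\]
The frame $O$ is uniform and independent of $Y'Y$ and the $N_j$, and $\E\det(Y'Y)^{a/2}=\Pi_2\cdots\Pi_k$.

A Gaussian $ka\times a$ matrix $\tilde N$ is a uniform frame multiplied by the independent matrix $(\tilde N'\tilde N)^{1/2}$. Hence $\E|\Theta|=\Pi_k\,\E|\det\sum_jN_j\otimes O_j|$. Using \eqref{vol} for $j=2$ and $j=k$, the mean number of zeros of \eqref{sec} is
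\begin{equation}\label{mean}
\frac1{\Pi_1}\cdot\frac1{\Pi_1\cdots\Pi_{k-1}}\cdot\Pi_2\cdots\Pi_k\cdot\frac{\E|\Theta|}{\Pi_k}=\frac{\E|\Theta|}{\Pi_1^2}.
\end{equation}

Step 3: The estimate. The formula for the moments of $\chi_i$ gives $\E\chi_i^a=\prod_{t=0}^{a-1}\E\chi_{i+t}$, and $\E\chi_i\le\sqrt i$. By the arithmetic--geometric mean inequality,
\[
\Pi_1^2\le\prod_{i=1}^a\prod_{t=0}^{a-1}(i+t)\le a^d .
\]
By Lemma \ref{det}, the mean \eqref{mean} is at least $2^d$. So with positive probability there are at least $2^d$ zeros, and Step 1 completes the proof.
\end{proof}

\section{LQ Problems with Many Fixed Gains}

We pass from \eqref{bil} to system \eqref{sys} through the auxiliary Riccati equation
\begin{equation}\label{aux}
\bar A'P+P\bar A+\sum_{j=1}^rC_j'PC_j+\bar Q-P\bar B\bar B'P=0,\qquad P\in\mathbb S^\nu,\quad \bar B\in\R^{\nu\times\mu}.
\end{equation}

\begin{definition}
The triple $(\nu,\mu,r)$ \emph{supports $q$ solutions} if some real equation \eqref{aux} with $\bar Q>0$ has at least $q$ regular solutions, one of which is positive definite.
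\end{definition}

The next lemma is a form of the Lyapunov--Schmidt reduction.

\begin{lemma}\label{ls}
Let $\cL_0$ be a linear map and $f$ a smooth map of a finite-dimensional space into itself. Let $\pi$ be a linear surjection with $\ker\pi=\ran\cL_0$. If $P_0$ is a regular zero of the restriction of $\pi f$ to $\ker\cL_0$, then for large $\lambda$ the map $\lambda\cL_0+f$ has a regular zero, which tends to $P_0$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
Let $\pi_1$ be a projection onto $\ran\cL_0$ and put $\varepsilon=1/\lambda$. An invertible linear transformation of the values turns $\lambda\cL_0+f$ into $(\cL_0+\varepsilon\pi_1f,\ \pi f)$. At $\varepsilon=0$, this map vanishes at $P_0$ and has an injective derivative there. The implicit function theorem applies.
\end{proof}

\begin{lemma}\label{support}
Let $\nu,a,L\ge1$ and $s=(k+1)a$.

(i) $(\nu,1,0)$ supports $2^\nu$ solutions.

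(ii) $(Ls,\,s,\,2k^2-1)$ supports $2^{La^2}$ solutions.
\end{lemma}

\begin{proof}
Part (i) is classical, and we include an example. Take $\bar A=\diag(1,\dots,\nu)$, $\bar B=(1,\dots,1)'$ and, at first, $\bar Q=0$. For $J\subset\{1,\dots,\nu\}$, the Cauchy matrix $X_J=(1/(i+j))_{i,j\in J}$ is positive definite and satisfies $\bar A_JX_J+X_J\bar A_J=\bar B_J\bar B_J'$. Hence $X_J^{-1}$, padded with zeros, is a solution $P$. The matrix $\bar A-\bar B\bar B'P$ is block triangular, with eigenvalues $-j$ for $j\in J$ and $j$ for $j\notin J$. No two of them sum to zero, so $P$ is regular. These $2^\nu$ solutions persist for $\bar Q=\varepsilon I$, and the one with $J=\{1,\dots,\nu\}$ stays positive definite.

We prove (ii) in three steps.

Step 1: Encoding \eqref{bil}. Divide $P\in\mathbb S^s$ into $a\times a$ blocks $P_{\alpha\beta}$, $0\le\alpha,\beta\le k$. For $\alpha\ne\beta$ and $M\in\R^{a\times a}$, define
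\[
\mathcal C^{\alpha\beta}_{\gamma\delta}[M](P)=C_*'PC_*,\qquad C_*=E_{\gamma\alpha}\otimes M'+E_{\delta\beta}\otimes I .
\]
This matrix has $MP_{\gamma\delta}$ in block $(\alpha,\beta)$ and its transpose in block $(\beta,\alpha)$. It has $MP_{\gamma\gamma}M'$ and $P_{\delta\delta}$ in blocks $(\alpha,\alpha)$ and $(\beta,\beta)$, and zeros elsewhere. Let $\mathcal D(P)=\sum_\alpha(E_{\alpha\alpha}\otimes I)P(E_{\alpha\alpha}\otimes I)$. With $W_{ji}$ from Lemma \ref{many}, put
\[
\cL_0=\kappa\mathcal D+\sum_{j=2}^k\mathcal C^{1j}_{0j}[I]+\sum_{2\le i<j\le k}\mathcal C^{ij}_{ij}[I],
\qquad
\cL_1=\mathcal C^{01}_{01}[-I]+\sum_{j=1}^k\sum_{i=2}^k\mathcal C^{0j}_{1i}[W_{ji}].
\]
The map $\cL_0$ acts separately on the diagonal and the off-diagonal blocks. Fix $\kappa>0$ so large that it is invertible on the former. Above the diagonal, $\cL_0(P)$ has zero in the blocks $(0,j)$, has $P_{0j}$ in block $(1,j)$ for $j\ge2$, and has $P_{ij}$ in block $(i,j)$ for $2\le i<j$. Thus $\ran\cL_0$ is the kernel of $\pi(P)=(P_{01},\dots,P_{0k})$. Moreover, $\ker\cL_0$ consists of the matrices whose only nonzero blocks are
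\[
P_{01}=-X,\qquad P_{1j}=Z_j\quad(j\ge2),
\]
and their transposes, with $X$ and $Z_j$ arbitrary.

Choose $\bar Q>0$ with $\bar Q_{0j}=W_{j1}$ for $j\ge1$; large diagonal blocks make this possible. Let $f(P)=\cL_1(P)+\bar Q-P^2$. On $\ker\cL_0$ we have $(P^2)_{01}=0$ and $(P^2)_{0j}=-XZ_j$ for $j\ge2$. Therefore the restriction of $\pi f$ to $\ker\cL_0$ is exactly the left side of \eqref{bil}. By Lemma \ref{ls}, for some $\lambda>0$ and $\cL=\lambda\cL_0+\cL_1$, the equation
\begin{equation}\label{sq}
\cL(P)+\bar Q-P^2=0
\end{equation}
has at least $2^{a^2}$ regular solutions. Here $\cL(P)=\sum_jC_j'PC_j$ with $\binom k2+k^2+2\le2k^2-2$ terms.

Step 2: A positive definite solution. For large $\tau$, the map $P\mapsto(\cL(P)+\bar Q)^{1/2}$ sends $\{0\le P\le\tau I\}$ into itself. Brouwer's theorem gives a solution $P>0$ of \eqref{sq}.

To see that it is regular, suppose that $PY+YP=\cL(Y)$ with $Y\in\mathbb S^s$. Then $Y=\mathcal S\cL(Y)$, where $\mathcal S(Y)=\int_0^\infty e^{-tP}Ye^{-tP}dt$. The map $\mathcal S\cL$ preserves the semidefinite order, and $\mathcal S\cL(P)\le\mathcal S(P^2)=P/2$. So $-\theta P\le Y\le\theta P$ implies the same bounds with $\theta/2$ in place of $\theta$. Hence $Y=0$.

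Step 3: Sharing the inputs among $L$ copies. On $\R^{Ls}$, use the weight $I_L\otimes\bar Q$, the matrices $I_L\otimes C_j$, and $\bar B=[I_s;\dots;I_s]$. With $\Lambda=\diag(1,\dots,L)\otimes I_s$ and $\rho>0$, take $\bar A=-\rho\Lambda^2/2$ and add one more channel $\sqrt\rho\,\Lambda$.

The terms of \eqref{aux} that contain $\rho$ multiply the $s\times s$ block $(\alpha,\beta)$ of $P$ by $-\rho(\alpha-\beta)^2/2$. Apply Lemma \ref{ls} to these terms, with $\pi$ the projection onto the block diagonal matrices. For $P=\diag(P_1,\dots,P_L)$, the diagonal blocks of $P\bar B\bar B'P$ are $P_\alpha^2$. The reduced equation therefore consists of $L$ separate copies of \eqref{sq}. For large $\rho$ we obtain at least $2^{La^2}$ regular solutions, including a positive definite one. Zero matrices can be added to bring the number of channels up to $2k^2-1$.
\end{proof}

Next we return to discrete time and to a single noise, and obtain stability in the $p$th moment.

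\begin{lemma}\label{realize}
Suppose that $(\nu,\mu,r)$ supports $q$ solutions. Let $n\ge(r+1)\nu$, $m\ge\mu$ and $p\in(0,2)$. Then there is a nonempty open set of data for \eqref{sys}, satisfying Assumptions \ref{a1} and \ref{a2}, on which the SARE has $q$ distinct real solutions $P$ such that

(a) $\Delta(P)>0$;

(b) $K(P)$ is $p$-stabilizing;

(c) $\T_{K(P)}$ has no eigenvalue of modulus one.
\end{lemma}

\begin{proof}
Step 1: Discretization. Given \eqref{aux} and $h>0$, take in \eqref{G}
\[
F_0=[I+h\bar A\ \ h\bar B],\qquad F_j=[\sqrt h\,C_j\ \ 0]\quad(1\le j\le r),\qquad H=h\diag(\bar Q,I).
\]
Then $\Delta(P)=h(I+h\bar B'P\bar B)$, and
\begin{align*}
h^{-1}\mathcal R(P)={}&\bar A'P+P\bar A+\sum_jC_j'PC_j+\bar Q+h\bar A'P\bar A\\
&-(I+h\bar A)'P\bar B(I+h\bar B'P\bar B)^{-1}\bar B'P(I+h\bar A).
\end{align*}
The right side is smooth at $h=0$, where it is the left side of \eqref{aux}. For small $h$ we thus have regular solutions $P_1,\dots,P_q$ with $\Delta(P_i)>0$ and $P_1>0$. Their gains stay bounded as $h\to0$. So each tuple of closed-loop matrices
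\[
M^{(i)}=\big(A_j+B_jK(P_i)\big)_{j=0}^r
\]
tends to $(I,0,\dots,0)$.

Step 2: Reduction to one noise. To any data $(F_0,\dots,F_r,H)$ of these dimensions, associate a system with state $(x^0,\dots,x^r,y)\in\R^n$ and input $(u,v)\in\R^m$, where $x^j\in\R^\nu$ and $u\in\R^\mu$:
\begin{equation}\label{reg}
x^j_{t+1}=x_t^{j+1}+(A_jx_t^0+B_ju_t)w_t\quad(0\le j\le r),\qquad y_{t+1}=0 .
\end{equation}
Here $x^{r+1}=0$, and $y$ and $v$ only fill the unused dimensions. This system has the form \eqref{sys}. Give it the stage cost $z'Hz+|y|^2+|v|^2$, where $z=[x^0;u]$.

At $\hat P=\diag(P,\dots,P,I)$, the quadratic form of its matrix \eqref{G} is
\[
z'Hz+|v|^2+\sum_{j=0}^r\Big((x^{j+1})'Px^{j+1}+z'F_j'PF_jz-(x^j)'Px^j\Big)=z'G(P)z+|v|^2 .
\]
Hence each $P_i$ gives a solution $\hat P_i$ of the SARE of \eqref{reg} that satisfies (a). Its feedback is $u=K(P_i)x^0$, $v=0$, and its closed loop is
\begin{equation}\label{cl}
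x^j_{t+1}=x_t^{j+1}+M_jx_t^0w_t,\qquad y_{t+1}=0,
\end{equation}
with $M=M^{(i)}$.

Step 3: Property (b). For $M=(I,0,\dots,0)$, all components in \eqref{cl} except $x^0$ vanish after $r+1$ steps. From then on $x^0_{t+1}=w_tx_t^0$. Therefore
\[
\E\|\Phi_T\|^p=(\E|w_0|^p)^{T-r-1}\,\E\|\Phi_{r+1}\|^p\longrightarrow0,
\]
since $\E|w_0|^p<1$ for $0<p<2$ by Jensen's inequality. By openness and Step 1, (b) holds for every $\hat P_i$ when $h$ is small. Fix such an $h$.

Step 4: Property (c). Let $\hat\T_M$ be the operator $\T$ of the closed loop \eqref{cl}, and put $\psi(M)=\det(I-\hat\T_M\otimes\hat\T_M)$. This is a polynomial in $M$, and $\psi(0)=1$ because $\hat\T_0$ is nilpotent. The spectrum of $\hat\T_M$ is closed under conjugation, so $\psi(M)\ne0$ excludes eigenvalues of modulus one.

Fix $i$. Perturb the matrices $A_j$, and adjust $H$ so that $G(P_i)$ is unchanged. Then $P_i$ remains a solution with the same gain, and $M^{(i)}$ moves by the chosen perturbation. So an arbitrarily small change of the data achieves $\psi(M^{(i)})\ne0$. The other solutions are regular and move continuously, and $H>0$ and all properties obtained so far are open conditions. Treating $i=1,\dots,q$ in turn gives (c) for every $\hat P_i$.

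Step 5: The assumptions. By (c), the $\hat P_i$ are regular. They therefore persist, with (a)--(c) and with $\hat P_1>0$, on a neighborhood of the data of \eqref{reg}. The weight of \eqref{reg} is positive semidefinite, so Assumption \ref{a2} holds on a nonempty open part of that neighborhood. There, \eqref{square} with $K=K(\hat P_1)$ gives $\T_K(\hat P_1)-\hat P_1=-Q_K<0$. Assumption \ref{a1} follows from Lemma \ref{known}.
\end{proof}

We can now answer Problem \ref{prob}.

\begin{theorem}\label{main}
Let $n,m\ge1$, $p\in(0,2)$ and $c=2^{-64}$. There is a nonempty open set of data for \eqref{sys}, satisfying Assumptions \ref{a1} and \ref{a2}, on which at least
\[
\max\big\{2^n,\ 2^{cn\min(n,m)}\big\}
\]
gains are $p$-stabilizing and are fixed gains of Algorithm 1 for every $l\ge0$. At each of them, $R+B'P_KB+D'P_KD>0$. For each such gain and each $l$, the algorithm converges to it quadratically from an open set of initial gains, through $p$-stabilizing iterates only. All but at most one of these gains have infinite expected cost from almost every initial state.
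\end{theorem}

\begin{proof}
Lemma \ref{support}(i) and Lemma \ref{realize}, with $\nu=n$ and $r=0$, give $2^n$ solutions with properties (a)--(c). Put $b=2^{31}$, so that $b>2k^2(k+1)$. If $\min(n,m)<b$, then $2^n$ is the larger of the two bounds. Otherwise let
\[
a=\lfloor\min(n,m)/b\rfloor\ge1,\qquad L=\lfloor n/(ab)\rfloor\ge1,\qquad s=(k+1)a .
\]
Then $2k^2Ls\le n$ and $s\le m$. Lemma \ref{support}(ii) and Lemma \ref{realize} give $2^{La^2}$ solutions with (a)--(c), and
\[
La^2\ge\frac{na}{2b}\ge\frac{n\min(n,m)}{4b^2}=c\,n\min(n,m).
\]
Use whichever construction gives more solutions. By (c), $I-\T_{K(P)}^{l+1}$ is invertible for every $l$. The assertions now follow from Lemma \ref{fixed} and Remark \ref{wrong}.
\end{proof}

\begin{remark}
The wrong limits in Theorem \ref{main} meet the stopping rule, have zero Riccati residual, and produce decaying trajectories. Under Assumption \ref{a2}, a sign test does expose them. Indeed, $P_K\ge0$ implies $P_K=Q_K+\T_K(P_K)>0$, and then $K$ is a stabilizer by Lemma \ref{known}.

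This test can fail for indefinite weights, which are also tried in the experiments of \cite{source}. Add $\tau\big(|x_t|^2-\E[|x_{t+1}|^2\mid x_t,u_t]\big)$ to the stage cost. The cost of every stabilizer increases by $\tau|\xi|^2$, every $P_K$ increases by $\tau I$, and the map $K\mapsto K^+$ is unchanged. For large $\tau$, all the limits have positive definite matrices $P_K$.
\end{remark}

The semidefinite programming approach to stochastic LQ control (see \cite{rami} for continuous time) optimizes over the spectrahedron $\mathcal P=\{P\in\mathbb S^n:G(P)\ge0\}$, which has size $n+m$. A \emph{vertex} of a convex set is a point whose normal cone has nonempty interior.

\begin{theorem}\label{vert}
For the data of Theorem \ref{main}, $\mathcal P$ has at least $2^{cn\min(n,m)}$ vertices. For every $n$, there is a compact spectrahedron of size $2n+1$, with nonempty interior, that has at least $2^{cn^2}$ vertices.
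\end{theorem}

\begin{proof}
Let $P$ be one of the solutions above and $K=K(P)$. Since $\Delta(P)>0$ and $\mathcal R(P)=0$, we have $P\in\mathcal P$. For every $\tilde P\in\mathcal P$, the first equality in \eqref{square} gives
\begin{equation}\label{cone}
(I-\T_K)(P-\tilde P)=[I;K]'G(\tilde P)[I;K]\ge0 .
\end{equation}
So for each $\Sigma\ge0$, the functional $\tilde P\mapsto\operatorname{tr}\big(\Sigma\,(I-\T_K)(\tilde P)\big)$ attains its maximum over $\mathcal P$ at $P$. As $I-\T_K$ is invertible, these functionals form a cone with nonempty interior. Thus $P$ is a vertex.

Now let $m=n$. Since $H>0$, the origin is an interior point of $\mathcal P$. For the optimal gain, $(I-\T_K)^{-1}=\sum_t\T_K^t$ preserves the semidefinite order, so \eqref{cone} shows that $\mathcal P$ is bounded above by the optimal solution. The additional inequality $\operatorname{tr}P\ge-\tau$ makes the set compact. For large $\tau$ it keeps all the vertices just found.
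\end{proof}

\section{Numerical Examples}

Wrong limits already occur in the smallest dimensions. Both examples below satisfy Assumptions \ref{a1} and \ref{a2} and can be checked by hand.

\subsection{Example 1}

Let $n=m=1$, $A=0.1$, $B=0$, $C=D=Q=1$, $S=0$ and $R=100$. Then
\[
P_K=\frac{1+100K^2}{0.99-(1+K)^2},\qquad K^+=\frac12\Big(K+\frac{0.01}{K}\Big).
\]
So Algorithm 1 is Heron's iteration for $K^2=0.01$. The optimal gain is $-0.1$, with $P=100/9$. From $K=0.12$, the iterates are
\[
0.12,\quad0.101666\ldots,\quad0.100013\ldots,\quad\ldots
\]
They decrease to $0.1$, where $P=-100/11$. Every iterate is $1$-stabilizing, because
\begin{equation}\label{one}
\E|0.1+(1+K)w_0|\le0.1+1.12\sqrt{2/\pi}<0.994 .
\end{equation}
Nevertheless, $\E x_t^2=1.22^t\xi^2$ under the limiting gain.

\subsection{Example 2}

Let $n=m=2$, $A=\diag(0.1,-0.1)$, $B=S=0$, $C=D=Q=I$ and $R=100I$. The SARE is
\[
I+A'PA=P(100I+P)^{-1}P .
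\]
With $J=E_{12}+E_{21}$ and $\theta=\sqrt{1.01}$, it has the following six solutions. The first two eigenvalues in the last row are rounded.

\begin{center}
\begin{tabular}{lll}
\toprule
$P$&$K(P)$&eigenvalues of $\T_{K(P)}$\\
\midrule
$\diag(100/9,\ 100/9)$&$\diag(-0.1,-0.1)$&$0.82,\ 0.82,\ 0.80$\\
$\diag(100/9,\ -100/11)$&$\diag(-0.1,\ 0.1)$&$0.82,\ 1.22,\ 0.98$\\
$\diag(-100/11,\ 100/9)$&$\diag(0.1,-0.1)$&$1.22,\ 0.82,\ 0.98$\\
$\diag(-100/11,\ -100/11)$&$\diag(0.1,\ 0.1)$&$1.22,\ 1.22,\ 1.20$\\
$\pm(10/\theta)J$&$0.01I\mp0.1\,\theta J$&$1.233,\ 0.827,\ 1.02$\\
\bottomrule
\end{tabular}
\end{center}

No eigenvalue has modulus one, so all six gains are fixed and attracting for every $l$. Each satisfies $\|I+K\|<1.12$ and is $1$-stabilizing by the estimate in \eqref{one}. Only the first is optimal. By comparison, a noise-free problem with two states has at most four fixed gains, and at most one of them drives all trajectories to zero.

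\section{Conclusion}

We have determined how many fixed gains policy iteration can have under one Gaussian multiplicative noise, up to a constant factor in the exponent. The largest number is $2^{\Theta(n\min(n,m))}$, and it is $2^n$ for a single input. The answer is the same if only $p$-stabilizing gains are counted, for any fixed $p\in(0,2)$. Thus mean-square stability of the initial gain cannot be replaced by stability in a lower moment, and decaying trajectories do not certify the computed gain. These results concern exact policy evaluation and suitably chosen open sets of problems. They leave open the best constant in the exponent and the number of fixed gains of a typical problem.

\begin{thebibliography}{99}

\bibitem{rami} M. Ait Rami and X. Y. Zhou. Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls. \emph{IEEE Trans. Automat. Control}, 45:1131--1143, 2000.

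\bibitem{aw} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{bl} P. B\"urgisser and A. Lerario. Probabilistic Schubert calculus. \emph{J. Reine Angew. Math.}, 760:1--58, 2020.

\bibitem{cao} X. Cao, B.-C. Wang and Y. Cao. Stabilizer design for policy iteration in stochastic linear quadratic control: a spectrum-assignment approach. arXiv:2608.05953, 2026.

\bibitem{damm} T. Damm and D. Hinrichsen. Newton's method for a rational matrix equation occurring in stochastic control. \emph{Linear Algebra Appl.}, 332--334:81--109, 2001.

\bibitem{dsw} H. Derksen, A. Schofield and J. Weyman. On the number of subrepresentations of a general quiver representation. \emph{J. London Math. Soc.}, 76:135--147, 2007.

\bibitem{dms} V. Dragan, T. Morozan and A.-M. Stoica. \emph{Mathematical Methods in Robust Control of Discrete-Time Linear Stochastic Systems}. Springer, 2010.

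\bibitem{eks} A. Edelman, E. Kostlan and M. Shub. How many eigenvalues of a random matrix are real? \emph{J. Amer. Math. Soc.}, 7:247--267, 1994.

\bibitem{fawzi} H. Fawzi and M. Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. \emph{SIAM J. Appl. Algebra Geom.}, 2:126--139, 2018.

\bibitem{fulton} W. Fulton. \emph{Intersection Theory}. Springer, second edition, 1998.

\bibitem{guo} Z.-C. Guo and X. Liang. Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically. arXiv:2207.11220, 2022.

\bibitem{ht} J. Harris and L. W. Tu. On symmetric and skew-symmetric determinantal varieties. \emph{Topology}, 23:71--84, 1984.

\bibitem{hewer} G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. \emph{IEEE Trans. Automat. Control}, 16:382--384, 1971.

\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

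\bibitem{kleinman} D. Kleinman. On an iterative technique for Riccati equation computations. \emph{IEEE Trans. Automat. Control}, 13:114--115, 1968.

\bibitem{kozin} F. Kozin. A survey of stability of stochastic systems. \emph{Automatica}, 5:95--112, 1969.

\bibitem{lr} P. Lancaster and L. Rodman. \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

\bibitem{lp} M. Laurent and S. Poljak. On a positive semidefinite relaxation of the cut polytope. \emph{Linear Algebra Appl.}, 223--224:439--461, 1995.

\bibitem{source} H. Li, L. Q. Li, X. Li and Z. Zhang. Reinforcement learning for stochastic LQ control of discrete-time systems with multiplicative noises. arXiv:2311.12322, 2023.

\bibitem{nli} N. Li, X. Li, J. Peng and Z. Q. Xu. Stochastic linear quadratic optimal control problem: a reinforcement learning method. \emph{IEEE Trans. Automat. Control}, 67:5009--5016, 2022.

\bibitem{nrs} J. Nie, K. Ranestad and B. Sturmfels. The algebraic degree of semidefinite programming. \emph{Math. Program.}, 122:379--405, 2010.

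\bibitem{willems} J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.

\bibitem{wu} J. Wu and Y. Zhu. Data-driven policy iteration without an initial stabilizing policy: a finite-horizon bootstrap method. arXiv:2609.17191, 2026.

\end{thebibliography}
\end{document}
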